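# Tensor products of homogenised semidefinite constraints: immobile indices and the length of regularisation

Claude

*Autonomous unpublished manuscript*

An index $\tau$ is immobile for a feasible linear semidefinite programming (SDP) problem if $\tau^\top\mathcal A(x)\tau=0$ for all feasible $x$. We ask whether immobility survives when one takes the tensor product of the homogenised constraints of several problems. For two problems, all products of immobile indices are immobile if and only if at least one problem has singularity degree at most one. We assign a depth to every index and prove that an index is found within $j$ maximal regularisation steps if and only if its product with every index of depth at least $j$, of every problem, is immobile. The depths $h_i$ of the factors of a non-zero immobile product satisfy $\sum_i2^{-h_i}<1$, and this condition is exact for an explicit family. Consequently, for a problem with $n$ variables and matrices of order $p\ge2$, and for $k\ge2^{\min\{n,p-2\}}$, the power $\tau^{\otimes k}$ is immobile exactly when $\tau$ is found at the first maximal step. This bound on $k$ is sharp for $p=n+2$. Finally, the square of a system of order $p\ge 3$ and singularity degree two can have singularity degree at least $p-2$.

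**Keywords:** linear semidefinite programming; immobile indices; regularisation; singularity degree; tensor product.

## Introduction

This paper is concerned with SDP problems that violate the Slater condition. Such problems are usually regularised by facial reduction [1; 2]. The least number of reduction steps, called the *singularity degree*, controls error bounds [3] and the number of levels needed in extended dual problems [4; 5].

Kostyukova and Tchemisova [5] describe regularisation in terms of *immobile indices*. These are the vectors $\tau$ for which the constraint $\tau^\top\mathcal A(x)\tau\ge0$ is active on the whole feasible set. Their procedure collects such vectors in several steps, and each step uses the equalities $\mathcal A(x)\tau=0$ obtained before it. In the final regularised problem, indices found early and indices found late play the same role.

Since indices are vectors, they can be multiplied. This suggests the following question. *If $\tau$ and $\sigma$ are immobile for two problems, is $\tau\otimes\sigma$ immobile for the product of their constraints?* We will see that the answer depends on the steps at which the indices are found.

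Products of SDP problems were studied by Mittal and Szegedy [6] and by Lee and Mittal [7], who give conditions under which optimal values multiply. Faces of tensor products of cones are treated in [8]. For Cartesian products, facial reduction acts in each factor separately [9, lemma 1]. We have not found in the literature a description of the minimal face or the singularity degree of a tensor product of degenerate constraints.

The procedure of [5] depends only on the homogenised constraints, so these are what we multiply. For problems with zero constant terms this is the usual product; the general case is discussed in remark 1. Our aims are:

1) to characterise the steps of regularisation through products (theorem 1);

2) to determine when the immobile subspace of a product is the product of the immobile subspaces, and to compute it for factors of singularity degree at most two (theorem 2);

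3) to obtain a sharp necessary condition for immobility in a product of any number of factors (theorems 3 and 4);

4) to show that the singularity degree of a product is not bounded by any function of the degrees of the factors (theorem 5).

## Semidefinite constraints and their products: problem statement and basic definitions

Let $\mathcal S^p$ be the space of real symmetric $p\times p$ matrices with the inner product $A\bullet B=\operatorname{trace}(AB)$, and let $\mathcal S^p_+$ be its positive semidefinite cone. We write $\operatorname{ran}Y$ for the range of a matrix $Y$ and put $a\circ b:=ab^\top+ba^\top$ for vectors $a$, $b$.

Consider a feasible problem

$$\min_x c^\top x,\ \text{ s.t. }\ \mathcal A(x):=A_0+\sum_{j=1}^nA_jx_j\in\mathcal S^p_+. \tag{1}$$

After a shift of $x$ we may assume that $A_0\in\mathcal S^p_+$. The shift does not change the space

$$M:=\{Y\in\mathcal S^p:\ A_j\bullet Y=0,\ j=0,1,\dots,n\}. \tag{2}$$

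We call any subspace $M\subset\mathcal S^p$ a *system* of order $p$. Every system has the form (2) for some problem with $A_0=0$. Put

$$K(M):=M^\perp\cap\mathcal S^p_+,\qquad R(M):=\{t\in\mathbb R^p:\ Pt=0\ \ \forall P\in K(M)\}.$$

The subspace $R(M)$ grows with $M$. It is the kernel of a single matrix in $K(M)$, obtained by summing finitely many elements of this cone.

**Proposition 1.** *For the system (2), $R(M)$ is the set of immobile indices of problem (1).*

Proof. If $x$ is feasible, then $\mathcal A(x)\in K(M)$. Hence the vectors of $R(M)$ are immobile. Conversely, let $t$ be immobile and $P\in K(M)$. For large $\mu>0$, the matrix $P+\mu A_0$ is a positive multiple of $\mathcal A(x)$ for some feasible $x$. Thus $t^\top(P+\mu A_0)t=0$, which gives $Pt=0$. ∎

The *product* of systems $M\subset\mathcal S^p$ and $N\subset\mathcal S^q$ is

$$M\otimes N:=\operatorname{span}\{Y\otimes Z:\ Y\in M,\ Z\in N\}\subset\mathcal S^{pq}.$$

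It describes the constraints $(Y\otimes Z)\bullet P=0$, $P\in\mathcal S^{pq}_+$. The product is associative, and it is commutative up to a permutation of coordinates.

*Remark 1.* Let $M^\sharp:=\{A_1,\dots,A_n\}^\perp$, and define $N^\sharp$ in the same way for a second problem with constant term $B_0$. Multiplying the affine constraints, as in [6; 7], gives the equations $(Y\otimes Z)\bullet P=(Y\bullet A_0)(Z\bullet B_0)$ for $Y\in M^\sharp$, $Z\in N^\sharp$. The system (2) of that problem is $M\otimes N^\sharp+M^\sharp\otimes N$. It lies between $M\otimes N$ and $M^\sharp\otimes N^\sharp$, and all three coincide if $A_0=0$ and $B_0=0$. Hence our lower estimates of the immobile subspace hold for the affine product as they stand, and our upper estimates hold with $M^\sharp$, $N^\sharp$ in place of $M$, $N$.

We now recall regularisation. For a subspace $Q\subset\mathbb R^p$, let $\Phi_M(Q)$ be the sum of the ranges of all $U\in\mathcal S^p_+$ such that

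$$U+W+W^\top\in M\quad\text{for some }W\text{ with }\operatorname{ran}W\subset Q. \tag{3}$$

The projector onto $Q$ satisfies (3), so $Q\subset\Phi_M(Q)$. By summation, one matrix $U$ in (3) has range $\Phi_M(Q)$. The subspace $\Phi_M(Q)$ grows with both $M$ and $Q$.

Call $Y\in M$ *$Q$-admissible* if $t^\top Yt\ge0$ for all $t\in Q^\perp$. The admissible matrices are exactly those in (3): one can take $U=\Pi Y\Pi$, where $\Pi$ is the projector onto $Q^\perp$. Therefore

$$\Phi_M(Q)^\perp=\{t\in Q^\perp:\ t^\top Yt=0\ \text{ for all }Q\text{-admissible }Y\in M\}. \tag{4}$$

The indices found in $m$ *maximal steps* form the subspace $F_m(M)$, where

$$F_0(M):=\{0\},\qquad F_{m+1}(M):=\Phi_M(F_m(M)).$$

In particular, $F_1(M)$ is the sum of the ranges of the positive semidefinite matrices in $M$.

The next lemma is standard (see [2; 3; 9]). We include the proof to fix our conventions.

**Lemma 1.** *There is a number $d(M)\le\dim M$ such that $F_m(M)$ increases strictly up to $m=d(M)$ and equals $R(M)$ for all $m\ge d(M)$.*

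Proof. If $P\in K(M)$ annihilates $Q$, then (3) gives $P\bullet U=0$, so $PU=0$. By induction, $F_m(M)\subset R(M)$.

Suppose that $\Phi_M(Q)=Q$. Then the restriction of $M$ to $Q^\perp$ contains no non-zero positive semidefinite form. By separation, some $P\in K(M)$ has range $Q^\perp$. Hence $R(M)\subset Q$.

Finally, if $F_m\ne F_{m+1}$, some form in $M$ vanishes on $F_{m+1}^\perp$ but not on $F_m^\perp$. The forms chosen for different $m$ are linearly independent. ∎

The number $d(M)$ is the singularity degree. The optimality relations used at each step of the procedure in [5] have the form (3). So the indices collected there in $m$ steps belong to $F_m(M)$, and every run takes at least $d(M)$ steps.

*Example 1.* Let $f_1,\dots,f_s,f$ be the standard basis of $\mathbb R^{s+1}$. Let $C_s$ be the familiar chain system (compare [3]) spanned by

$$Z_1=f_1f_1^\top,\qquad Z_j=f_jf_j^\top+f_{j-1}\circ f,\quad j=2,\dots,s.$$

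All its matrices have a zero diagonal entry at $f$. Hence a matrix admissible for $\operatorname{span}\{f_1,\dots,f_m\}$ has zero coefficients at $Z_j$ for $j\ge m+2$, while $Z_{m+1}$ is admissible. Thus $F_m(C_s)=\operatorname{span}\{f_1,\dots,f_m\}$ for $m\le s$, and $d(C_s)=s$.

For $s=2$, put $v=f_2\otimes f_2$ and $w=f_1\otimes f-f\otimes f_1$. A direct check gives $2vv^\top+ww^\top\in K(C_2\otimes C_2)$. So $f_2$ is immobile, but $f_2\otimes f_2$ is not.

## The depth of an index

In this section we iterate the passage to immobile indices. We keep only the constraints $t^\top\mathcal A(x)t\ge0$ whose indices are immobile, find the immobile indices of this relaxed problem, and repeat.

For a subspace $Q$, the system of the constraints with $t\in Q$ is

$$M[Q]:=\{Y\in M:\ \operatorname{ran}Y\subset Q\}.$$

By proposition 1, applied in the space $Q$, their immobile indices form the subspace $R(M[Q])\subset Q$. Define

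$$D_0(M):=\mathbb R^p,\qquad M_j:=M[D_j(M)],\qquad D_{j+1}(M):=R(M_j).$$

The *depth* of $\tau$ is

$$h(\tau):=\sup\{j:\ \tau\in D_j(M)\}\in\{0,1,\dots,\infty\}.$$

Since $D_1(M)=R(M)$, an index is immobile if and only if its depth is positive.

**Lemma 2.** *For any system $M$ of order $p$, the following statements hold:*

*1) $D_j(M)=F_j(M^\perp)^\perp$ for all $j\ge0$;*

*2) the subspaces $D_j(M)$ decrease strictly until they reach $F_1(M)$, and then remain constant;*

*3) $D_2(M)=R(M)$ if and only if $d(M)\le1$;*

*4) if $M$ is given by (2) and $p\ge2$, every finite depth is at most $\min\{n,p-2\}$.*

Proof. For any subspace $Q$ we have

$$M[Q]^\perp=M^\perp+\{W+W^\top:\ \operatorname{ran}W\subset Q^\perp\}.$$

So $K(M[Q])$ consists of the matrices $U\in\mathcal S^p_+$ that satisfy (3) with $M^\perp$, $Q^\perp$ in place of $M$, $Q$. Hence $R(M[Q])^\perp=\Phi_{M^\perp}(Q^\perp)$, and statement 1 follows by induction.

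Statement 2 follows from lemma 1 applied to $M^\perp$, because $R(M^\perp)^\perp=F_1(M)$. By statement 2, $D_2(M)=D_1(M)$ if and only if $D_1(M)=F_1(M)$. This is statement 3.

Let $h\ge1$ be a finite depth. Then $R(M)\neq\{0\}$, so $F_1(M)\ne\{0\}$, and

$$D_0(M)\supsetneq D_1(M)\supsetneq\dots\supsetneq D_{h+1}(M)\supset F_1(M).$$

This gives $h\le p-2$. Also $h+1\le d(M^\perp)\le\dim M^\perp\le n+1$. ∎

Statement 1 identifies our construction with facial reduction for the orthogonal system. That process appears in the work of Lourenço, Muramatsu and Tsuchiya [10] under the name of a hyper feasible partition. We now show that it governs immobility in products.

## Immobile indices in a product of two systems

Fix systems $M$ and $N$ of orders $p$ and $q$, and write $\widetilde F_m:=F_m(M\otimes N)$.

**Lemma 3.** *For every $j\ge0$,*

$$D_j(M)\otimes F_j(N)\subset\widetilde F_{s_j},\quad\text{where } s_j:=d(M_0)+\dots+d(M_{j-1}),\ \ s_0:=0.$$

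Proof. The case $j=0$ is trivial. Assume the inclusion for $j$. We show by induction on $m$ that

$$F_m(M_j)\otimes F_{j+1}(N)\subset\widetilde F_{s_j+m}. \tag{5}$$

For $m=d(M_j)$, this is the required inclusion for $j+1$.

Relation (5) is trivial for $m=0$. Assume it for some $m$, and choose

$$Y=U+W+W^\top\in M_j,\qquad Z=U'+W'+W'^\top\in N,$$

where $U$, $U'$ are positive semidefinite and

$$\operatorname{ran}U=F_{m+1}(M_j),\quad \operatorname{ran}W\subset F_m(M_j),\quad \operatorname{ran}U'=F_{j+1}(N),\quad \operatorname{ran}W'\subset F_j(N).$$

Then

$$Y\otimes Z=U\otimes U'+B+B^\top,\qquad B:=W\otimes U'+Y\otimes W'.$$

Since $\operatorname{ran}Y\subset D_j(M)$, the two induction hypotheses give

$$\operatorname{ran}B\subset F_m(M_j)\otimes F_{j+1}(N)+D_j(M)\otimes F_j(N)\subset\widetilde F_{s_j+m}.$$

By (3), $\operatorname{ran}(U\otimes U')\subset\widetilde F_{s_j+m+1}$, which is (5) for $m+1$. ∎

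**Theorem 1** [steps and depth]. *Let $j\ge0$.*

*1) For any systems $M$ and $N$, we have $D_j(M)\otimes F_j(N)\subset R(M\otimes N)$.*

*2) An index $\sigma$ belongs to $F_j(N)$ if and only if $\tau\otimes\sigma\in R(M\otimes N)$ for all systems $M$ and all $\tau\in D_j(M)$. It suffices to test $M=N^\perp$.*

*3) An index $\tau$ belongs to $D_j(M)$ if and only if $\tau\otimes\sigma\in R(M\otimes N)$ for all systems $N$ and all $\sigma\in F_j(N)$. It suffices to test $N=M^\perp$.*

Proof. Statement 1, and with it the necessity in statements 2 and 3, follows from lemma 3.

Let $M=N^\perp$ and $\omega:=\sum_ie_i\otimes e_i$, where $e_1,\dots,e_p$ is the standard basis. For $Y\in M$ and $Z\in N$ we have $\omega^\top(Y\otimes Z)\omega=Y\bullet Z=0$. Hence $\omega\omega^\top\in K(M\otimes N)$, and every immobile $\tau\otimes\sigma$ satisfies

$$\tau^\top\sigma=\omega^\top(\tau\otimes\sigma)=0.$$

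By lemma 2, the subspaces $D_j(M)$ and $F_j(N)$ are orthogonal complements of each other. This proves the sufficiency in both statements. ∎

Thus $d(N)$ is the least $j$ for which $D_j(N^\perp)\otimes R(N)\subset R(N^\perp\otimes N)$. The device of pairing a subspace with its orthogonal complement through the vector $\omega$ is borrowed from zero-error quantum information theory [11; 12].

We turn to upper estimates.

**Lemma 4.** *We have $R(M\otimes N)\subset R(M)\otimes R(N)$ and, for all $m\ge0$,*

$$\widetilde F_m\subset F_m(M_1)\otimes\mathbb R^q+\mathbb R^p\otimes D_2(N). \tag{6}$$

Proof. If $P\in K(M)$ has kernel $R(M)$, then $P\otimes I\in K(M\otimes N)$ has kernel $R(M)\otimes\mathbb R^q$. Exchanging the factors and intersecting the two kernels gives the first inclusion.

Let $\widetilde Y=\sum_aY_a\otimes Z_a$, with $Y_a\in M$ and $Z_a\in N$, be $\widetilde F_m$-admissible. We first show that

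$$\widetilde Y\in M_1\otimes N+M\otimes N_1. \tag{7}$$

By (4) and the first inclusion, the quadratic form of $\widetilde Y$ vanishes on the subspace $(R(M)\otimes R(N))^\perp$. Hence so does its bilinear form. This subspace contains the vectors $\xi\otimes v$ and $u\otimes\eta$ for all $\xi\in R(M)^\perp$, $\eta\in R(N)^\perp$, $u\in\mathbb R^p$ and $v\in\mathbb R^q$. Since the matrices $Z_a$ are symmetric, we obtain

$$0=(u\otimes\eta)^\top\widetilde Y(\xi\otimes v)=\sum_a(u^\top Y_a\xi)(v^\top Z_a\eta).$$

Let $\varphi$ send $Y\in M$ to the linear map $Y|_{R(M)^\perp}$, and define $\psi$ on $N$ in the same way. The last equality says that $(\varphi\otimes\psi)(\widetilde Y)=0$. Since $\ker\varphi=M_1$ and $\ker\psi=N_1$, this is (7).

Now choose $P'=\sum_i\eta_i\eta_i^\top\in K(N_1)$ with kernel $R(N_1)=D_2(N)$. The vectors $\eta_i$ span $D_2(N)^\perp$, so (6) is equivalent to

$$\xi\otimes\eta_i\in\widetilde F_m^\perp\quad\text{for all }i\text{ and all }\xi\in F_m(M_1)^\perp. \tag{8}$$

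This is trivial for $m=0$. Assume it for some $m$. For an $\widetilde F_m$-admissible matrix $\widetilde Y$, put $Y:=\sum_a(Z_a\bullet P')Y_a$. By (7) and $P'\in N_1^\perp$, we have $Y\in M_1$. Moreover,

$$\xi^\top Y\xi=\sum_i(\xi\otimes\eta_i)^\top\widetilde Y(\xi\otimes\eta_i).$$

For $\xi\in F_m(M_1)^\perp$, all terms on the right are non-negative by (8). Thus $Y$ is $F_m(M_1)$-admissible.

If $\xi\in F_{m+1}(M_1)^\perp$, the left-hand side is zero by (4), so every term on the right is zero. This holds for every admissible $\widetilde Y$. Applying (4) to the product gives (8) for $m+1$. ∎

**Theorem 2** [two factors]. *For any systems $M$ and $N$,*

$$R(M\otimes N)\subset D_2(M)\otimes R(N)+R(M)\otimes D_2(N). \tag{9}$$

*If $d(M)\le2$ and $d(N)\le2$, then (9) is an equality. Moreover,*

$$R(M\otimes N)=R(M)\otimes R(N)\quad\Longleftrightarrow\quad\min\{d(M),d(N)\}\le1.$$

Proof. For large $m$, inclusion (6) reads

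$$R(M\otimes N)\subset D_2(M)\otimes\mathbb R^q+\mathbb R^p\otimes D_2(N).$$

We intersect the right-hand side with $R(M)\otimes R(N)$. In bases adapted to the inclusions $D_2(M)\subset R(M)$ and $D_2(N)\subset R(N)$, both are coordinate subspaces, and their intersection is the right-hand side of (9).

If both degrees are at most two, then $F_2(M)=R(M)$ and $F_2(N)=R(N)$. The reverse inclusion in (9) is then theorem 1 with $j=2$, applied in both orders.

If $d(N)\le1$, theorem 1 with $j=1$ gives $R(M)\otimes R(N)\subset R(M\otimes N)$. The case $d(M)\le1$ is symmetric. If both degrees exceed one, lemma 2 gives $D_2(M)\ne R(M)$ and $D_2(N)\ne R(N)$. Then the right-hand side of (9) is a proper subspace of $R(M)\otimes R(N)$. ∎

So the behaviour in example 1 is the rule. The product of any two systems that each need a second step has feasible matrices that fail to annihilate some product of immobile indices.

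## Products of several systems

In this section, the depth of a product of indices is taken in the product of the corresponding systems. We use the convention $2^{-\infty}=0$.

**Lemma 5.** *Let $\tau$ and $\sigma$ be non-zero indices of systems $M$ and $N$. Then $h(\tau\otimes\sigma)\le\min\{h(\tau),h(\sigma)\}$. If $h(\tau)\le j$ and $h(\sigma)\le j$ for an integer $j\ge1$, then $h(\tau\otimes\sigma)\le j-1$.*

Proof. Let $Q\subset\mathbb R^p$ and $Q'\subset\mathbb R^q$ be subspaces. A matrix in $(M\otimes N)[Q\otimes Q']$ annihilates $Q^\perp\otimes\mathbb R^q$, so it lies in $M[Q]\otimes N$. Likewise it lies in $M\otimes N[Q']$. Hence

$$(M\otimes N)[Q\otimes Q']\subset M[Q]\otimes N[Q'].$$

Suppose that $D_j(M\otimes N)\subset D_j(M)\otimes D_j(N)$, which is true for $j=0$. Then $(M\otimes N)_j\subset M_j\otimes N_j$. Notice that $R(M_j)=D_{j+1}(M)$ and $D_2(M_j)=D_{j+2}(M)$, and similarly for $N$. Applying (9) to $M_j$ and $N_j$ gives

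$$D_{j+1}(M\otimes N)\subset D_{j+2}(M)\otimes D_{j+1}(N)+D_{j+1}(M)\otimes D_{j+2}(N). \tag{10}$$

The right-hand side lies in $D_{j+1}(M)\otimes D_{j+1}(N)$. By induction, the supposition and (10) hold for all $j\ge0$. The supposition gives the first assertion.

If $\tau\notin D_{j+1}(M)$ and $\sigma\notin D_{j+1}(N)$, then $\tau\otimes\sigma$ has a non-zero image in $(\mathbb R^p/D_{j+1}(M))\otimes(\mathbb R^q/D_{j+1}(N))$. By (10) with $j-1$ in place of $j$, it does not belong to $D_j(M\otimes N)$. ∎

**Theorem 3** [necessary condition]. *Let $\tau_1,\dots,\tau_k$ be non-zero indices of systems $M^{(1)},\dots,M^{(k)}$. If $\tau_1\otimes\dots\otimes\tau_k$ is immobile for $M^{(1)}\otimes\dots\otimes M^{(k)}$, then*

$$\sum_{i=1}^k2^{-h(\tau_i)}<1. \tag{11}$$

Proof. Suppose that the sum is at least one. Label each factor by its depth. As long as two factors have the same finite label $j\ge1$, replace them by their product and give it the label $j-1$. By lemma 5, each label remains an upper bound for the depth. The sum of the numbers $2^{-\text{label}}$ does not change.

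When the process stops, the finite positive labels are distinct, so they contribute less than one to the sum. Hence some factor has label zero. By the first assertion of lemma 5, the whole product has depth zero and is not immobile. ∎

The merging argument is the one used for Kraft's inequality in coding theory. To show that (11) is sharp, we derive a sufficient condition from Hölder estimates of the kind studied in [3]. For a system $M$, put

$$\rho_M(P):=\max\{Y\bullet P:\ Y\in M,\ Y\bullet Y\le1\}.$$

**Lemma 6.** *Let $C>0$, and let $\delta_1,\dots,\delta_k\ge0$ satisfy $\sum_i\delta_i<1$. Suppose that, for each $i$,*

$$\tau_i^\top P\tau_i\le C\rho_{M^{(i)}}(P)^{1-\delta_i}$$

*for all positive semidefinite $P$ of trace one. Then $\tau_1\otimes\dots\otimes\tau_k$ is immobile for $M^{(1)}\otimes\dots\otimes M^{(k)}$.*

Proof. Let $0<\varepsilon\le1$. Since $\varepsilon^\delta\rho^{1-\delta}\le\varepsilon+\rho$, for all such $P$ we have

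$$\rho_{M^{(i)}}(P)+\varepsilon-C^{-1}\varepsilon^{\delta_i}\tau_i^\top P\tau_i\ge0.$$

By the minimax theorem, there are matrices $Y_i\in M^{(i)}$ with $Y_i\bullet Y_i\le1$ and

$$Y_i+\varepsilon I\succeq C^{-1}\varepsilon^{\delta_i}\tau_i\tau_i^\top.$$

Put $\tau:=\bigotimes_i\tau_i$ and fix $\widetilde P\in K\big(\bigotimes_iM^{(i)}\big)$. Taking the tensor product of these inequalities, we obtain

$$C^{-k}\varepsilon^{\sum_i\delta_i}\,\tau^\top\widetilde P\tau\le\widetilde P\bullet\bigotimes_i(Y_i+\varepsilon I)=\widetilde P\bullet\bigotimes_iY_i+O(\varepsilon)=O(\varepsilon).$$

Letting $\varepsilon\to0$ gives $\tau^\top\widetilde P\tau=0$. ∎

*Example 2.* Let $n\ge1$, $p=n+2$, and let $e,e_0,\dots,e_n$ be the standard basis of $\mathbb R^p$. Consider problem (1) with

$$A_0=e_0e_0^\top,\qquad A_j=e_je_j^\top+e\circ e_{j-1},\quad j=1,\dots,n.$$

Restrict the constraints to $\operatorname{span}\{e,e_j,\dots,e_n\}$, where $0\le j\le n$. The zero diagonal entry at $e$ forces $x_{j+1}=\dots=x_n=0$. What remains is the matrix $x_je_je_j^\top$, where $x_0:=1$, and $x_j$ may be positive. By induction,

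$$D_{j+1}(M)=\operatorname{span}\{e,e_{j+1},\dots,e_n\},\qquad j=0,\dots,n.$$

In particular, $h(e_j)=j$.

The system $M$ contains $ee^\top$ and the matrices $2e_je_j^\top-e\circ e_{j-1}$. Let $P\in\mathcal S^p_+$ have trace one and put $\rho:=\rho_M(P)\le1$. Then $e^\top Pe\le\rho$, and the Cauchy–Schwarz inequality gives

$$e_j^\top Pe_j\le2\rho+\sqrt{\rho\cdot e_{j-1}^\top Pe_{j-1}},\qquad j=1,\dots,n.$$

Starting from $e_0^\top Pe_0\le1$, we obtain $e_j^\top Pe_j\le C\rho^{1-2^{-j}}$ for a constant $C$. By lemma 6 and theorem 3,

$$e_{j_1}\otimes\dots\otimes e_{j_k}\in R(M^{\otimes k})\quad\Longleftrightarrow\quad\sum_{i=1}^k2^{-j_i}<1. \tag{12}$$

So condition (11) cannot be strengthened for any choice of finite depths.

**Theorem 4** [tensor powers]. *Let $M$ be the system of a feasible problem (1) with $p\ge2$, and let $k\ge2^{\min\{n,p-2\}}$. Then*

$$\tau^{\otimes k}\in R(M^{\otimes k})\quad\Longleftrightarrow\quad\tau\in F_1(M).$$

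*For every $n\ge1$, there are a problem with $p=n+2$ and an index $\tau\notin F_1(M)$ such that $\tau^{\otimes k}$ is immobile for all $k<2^n$.*

Proof. If $\tau\in F_1(M)$, then $Y\succeq\tau\tau^\top$ for some $Y\in M$. The matrix $Y^{\otimes k}\in M^{\otimes k}$ is positive semidefinite and has $\tau^{\otimes k}$ in its range. Hence $\tau^{\otimes k}$ is immobile.

If $\tau\notin F_1(M)$, lemma 2 gives $h(\tau)\le\min\{n,p-2\}$. Then $k\,2^{-h(\tau)}\ge1$, and $\tau^{\otimes k}$ is not immobile by theorem 3.

For the last assertion, take $\tau=e_n$ in example 2. It has finite depth, so it is not in $F_1(M)$, and (12) applies. ∎

## The number of regularisation steps in a product

Theorem 2 shows that a product may lose immobile indices. We now show that those it keeps may take much longer to find.

**Theorem 5** [singularity degree].

*1) If $d(M)=d(N)=2$ and $\mu:=\max\{d(M_1),d(N_1)\}$, then $\mu\le d(M\otimes N)\le\mu+2$.*

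*2) For every $p\ge3$, there is a system $M$ of order $p$ with $d(M)=2$ and $d(M\otimes M)\ge p-2$.*

*3) For all $p>q\ge2$, there are systems $M$ and $N$ of orders $p$ and $q$ such that*

$$d(M)=p-q+1,\qquad d(N)=q-1,\qquad d(M\otimes N)\ge(p-q)(q-1)+1.$$

Proof. 1) By lemma 3, $D_2(M)\otimes R(N)\subset\widetilde F_{2+d(M_1)}$, and the same holds with the factors exchanged. Since (9) is an equality, the upper bound follows.

Let $m=d(M\otimes N)$. By lemma 2, there is $\sigma\in R(N)\setminus D_2(N)$. For every $\tau\in D_2(M)$ we have $\tau\otimes\sigma\in\widetilde F_m$, so (6) gives $\tau\in F_m(M_1)$. As $D_2(M)=R(M_1)$, we conclude that $m\ge d(M_1)$. By symmetry, $m\ge d(N_1)$.

2) Put $r=p-2$ and denote the standard basis by $g_1,\dots,g_r,u,w$. Let $M$ be spanned by

$$Y_0=\sum_{i=1}^rg_ig_i^\top+uu^\top+g_1\circ w,\qquad Y_1=g_1g_1^\top,\qquad Y_i=g_ig_i^\top+g_{i-1}\circ u,\quad i=2,\dots,r.$$

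Consider a positive semidefinite element of $M$. Its diagonal entry at $w$ is zero, so its coefficient at $Y_0$ is zero. Then its diagonal entry at $u$ is zero, so its coefficients at $Y_2,\dots,Y_r$ are zero. Thus $F_1(M)=\operatorname{span}\{g_1\}$.

The matrix $Y_0$ is $F_1(M)$-admissible, and $ww^\top\in K(M)$. Hence $F_2(M)=R(M)=w^\perp$ and $d(M)=2$.

The system $M_1=\operatorname{span}\{Y_1,\dots,Y_r\}$ is a copy of $C_r$ with a zero row and column added. So $d(M_1)=r$, and statement 1 applies.

3) Put $r=p-q$, $s=q-1$ and $N=C_s$. Denote the standard basis of $\mathbb R^p$ by $g_1,\dots,g_r,u_0,\dots,u_s$. Let $M$ be spanned by

$$Y_1=g_1g_1^\top,\qquad Y_i=g_ig_i^\top+g_{i-1}\circ u_s\ \ (2\le i\le r),\qquad V_l=u_lu_l^\top+g_r\circ u_{l-1}\ \ (1\le l\le s).$$

Put $G_i:=\operatorname{span}\{g_1,\dots,g_i\}$, with $G_0=\{0\}$.

*Regularisation of $M$.* Let $i<r$ and consider a $G_i$-admissible matrix. Its diagonal entry at $u_0$ is zero and $g_r\in G_i^\perp$, so its coefficient at $V_1$ is zero. Then its diagonal entry at $u_1$ is zero, and repeating the argument removes $V_2,\dots,V_s$. Now its diagonal entry at $u_s$ is zero, which removes $Y_l$ for $l\ge i+2$. Since $Y_{i+1}$ is admissible,

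$$\Phi_M(G_i)=G_{i+1},\qquad 0\le i<r. \tag{13}$$

All $V_l$ are $G_r$-admissible and $u_0u_0^\top\in K(M)$. Hence $\Phi_M(G_r)=R(M)=u_0^\perp$ and $d(M)=r+1$.

Suppose that $l<s$ and that $D_l(M)$ contains $G_r$ and $u_l,\dots,u_s$. Then $M_l$ contains all $Y_i$ and $V_{l+1},\dots,V_s$. These matrices show in turn that $g_1,\dots,g_r$ and $u_{l+1},\dots,u_s$ belong to $D_{l+1}(M)$. By induction, $u_s\in D_s(M)$. Since $f_s\in F_s(N)$, theorem 1 gives

$$u_s\otimes f_s\in R(M\otimes N). \tag{14}$$

*Regularisation of the product.* We claim that $\widetilde F_m=\sum_{j=1}^sQ_j^m\otimes f_j$, where

$$Q_0^m:=\mathbb R^p,\qquad Q_j^0:=\{0\},\qquad Q_j^{m+1}:=\Phi_{M[Q_{j-1}^m]}(Q_j^m),\quad j=1,\dots,s. \tag{15}$$

Assume this for some $m$. An element of $M\otimes N$ has the form $\sum_jY^{(j)}\otimes Z_j$ with $Y^{(j)}\in M$. At a vector $\sum_jt_j\otimes f_j+t\otimes f$, its quadratic form equals

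$$\sum_{j=1}^st_j^\top Y^{(j)}t_j+2\sum_{j=2}^st_{j-1}^\top Y^{(j)}t.$$

On $\widetilde F_m^\perp$, the vectors $t_j\in(Q_j^m)^\perp$ and $t\in\mathbb R^p$ vary independently. The form is therefore non-negative there if and only if each $Y^{(j)}$ belongs to $M[Q_{j-1}^m]$ and is $Q_j^m$-admissible. Now (4) proves the claim for $m+1$.

Next we show that $Q_j^{jr}\subset G_r$ for $j=1,\dots,s$. For $j=1$ this follows from (13). Assume it for $j-1$. For $m\le(j-1)r$ we then have

$$M[Q_{j-1}^m]\subset M[G_r]=\operatorname{span}\{Y_1\}.$$

By (15), $Q_j^{(j-1)r+1}\subset G_1$. Applying (13) and the monotonicity of $\Phi$ another $r-1$ times gives $Q_j^{jr}\subset G_r$.

In particular, $u_s\otimes f_s\notin\widetilde F_{sr}$. Together with (14), this yields $d(M\otimes N)\ge sr+1$. ∎

The singularity degree never exceeds the order of the system. Hence the estimate in statement 3 is asymptotically the largest possible when $q\to\infty$ and $q/p\to0$.

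Theorem 5 also bears on the explicit dual problem $\mathrm{EDP}(k)$ of [5], a variant of the dual in [4]. Its constraints imply

$$(U_m+W_{m-1})\bullet A_j=0,\ \ j=0,\dots,n,\qquad (U+W_k)\bullet A_j=c_j,\ \ j=1,\dots,n,$$

where $m=1,\dots,k$, $W_0=0$, the matrices $U_m$ and $U$ are positive semidefinite, and $\operatorname{ran}W_m\subset\operatorname{ran}U_m$.

Take a system of degree $d\ge1$, represented with $A_0=0$. Choose an immobile $\tau\notin F_{d-1}$ and put $c_j=-\tau^\top A_j\tau$. The primal optimal value is zero. By (3), any feasible solution of $\mathrm{EDP}(k)$ gives $\operatorname{ran}U_m\subset F_m$ and $\tau\in F_{k+1}$, so $k\ge d-1$. Thus, for a suitable objective, the square in statement 2 requires at least $p-3$ levels, although its factor has singularity degree two.

## Conclusion

Tensor products of homogenised constraints distinguish between immobile indices that play the same role in the regularised problem. The indices found in $j$ maximal steps are exactly those that remain immobile after multiplication by every index of depth at least $j$. Only first-step indices remain immobile in all tensor powers. The power needed to expose the others is at most $2^{\min\{n,p-2\}}$, and this bound is attained for $p=n+2$.

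For two factors of singularity degree at most two, we found the immobile subspace of the product exactly. When both degrees equal two, we also found its singularity degree to within two steps. For factors of higher degree, theorems 1 and 2 give lower and upper inclusions, and we do not know an exact formula in general.
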